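# The Generalized Gittins Index of a Bounded or Subcritical Forest of Trials and its Calculation by Simulation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider branching bandits in discrete time with bounded rewards, state-dependent termination and an arbitrary state space. The model is known only through a simulator that can be restarted from any state already seen. Suppose that every trial carries a known bound on the number of its descendants, and that its offspring share this bound. We prove that the optimal value and an $\varepsilon$-optimal strategy can then be calculated in time polynomial in this bound, the size of the retirement reward and $1/\varepsilon$. The Generalized Gittins Index of a trial with termination probability at least $q$ is calculated in time polynomial also in $1/q$. The results extend to subcritical forests of unbounded size, with an exponent depending on the mean offspring number. The algorithm eliminates both states and whole side branches. Its exponents are very large, and no practical efficiency is claimed.

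MSC: primary 90C40; 65C05; secondary 60G40; 60J80; 68W20

Key words: Gittins index, Branching bandit, Optimal stopping, Elimination algorithm, Nested simulation

**1. Introduction.** Our aim is to calculate the Generalized Gittins Index (GGI) of Sonin (2008), and to solve the underlying control problem, when the state space is arbitrary and trials may create new trials.

Sonin calculates the GGI of a finite Markov chain by eliminating its states one at a time. He asks for analogs in countable and continuous spaces, and he singles out the forests of Denardo et al. (2004) and Presman and Sonin (2006) as the widest setting for the index theorem. In a forest the index of a trial depends on the best way to interleave all its descendants, and there may be exponentially many orders of play. We show that polynomial time nevertheless suffices, with no assumption of smoothness, densities or low dimension.

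A *forest model* consists of a standard Borel space $X$ of *trials* and a kernel that assigns to every trial the law of its *outcome*. An outcome is a reward $r\in[-1,1]$ together with either *termination* or a finite, possibly empty, list of new trials, the *offspring*. The components of an outcome may be dependent. Let $c(x)$ be the mean reward and $1-\beta(x)$ the probability of termination.

A decision maker who knows the model holds a list $\mathbf x$ of trials. She may quit and receive the *retirement reward* $k$, and must do so if the list is empty. Otherwise she performs a trial and collects its reward. Termination ends the whole process with no further payment. If there is no termination, the trial is replaced by its offspring. The optimal expected total reward is denoted by $V(\mathbf x,k)$. If $\beta(x)<1$, the GGI is

$$\alpha(x)=\sup_\pi R^\pi(x)/Q^\pi(x). \tag{1}$$

Here $\pi$ ranges over strategies that start with $x$ alone and perform it, $R^\pi$ is the expected reward from trials, and $Q^\pi$ is the probability of termination.

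A *size bound* is a measurable function $n:X\to[1,\infty)$ such that

$$n(x)\ge 1+n(y_1)+\dots+n(y_m) \tag{2}$$

for every possible offspring $y_1,\dots,y_m$ of $x$. For example, the trials may occupy the vertices of a given precedence tree, with random states passed from each vertex to its children. Then $n$ is the number of vertices in a subtree. A Markov chain with a finite horizon is the case of a path.

A *simulator* takes any trial already seen and returns an independent outcome. When a size bound is assumed, the sizes of all trials seen are available too. The *cost* of an algorithm counts simulator calls, arithmetic and storage operations, and draws of uniform random numbers.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider a forest model with a size bound and a simulator, a list $\mathbf x$ of total size at most $N$, a real $k$, and $\varepsilon,p\in(0,1)$.*

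a) *$V(\mathbf x,k)$ can be estimated within $\varepsilon$, with probability at least $1-p$, at cost $C((N+|k|)/\varepsilon)^C\log(2/p)$.*

b) *If $n(x)\le N$ and $1-\beta(x)\ge q$ for a given $q>0$, then $\alpha(x)$ can be estimated within $\varepsilon$, with probability at least $1-p$, at cost $C(N/(q\varepsilon))^C\log(2/p)$.*

c) *A strategy with expected reward at least $V(\mathbf x,k)-\varepsilon$ can be carried out at total cost $C((N+|k|)/\varepsilon)^C$.*

A *project model* is a forest model in which trials are states of projects. In a step without termination the project either ends or moves to a new state, and it may also launch one new project. The simulator reports which offspring is which. We call the model *$(H,\rho)$-subcritical* if a project, run by itself from any state, makes at most $H$ steps and launches at most $\rho<1$ projects in expectation. No size bound is required.

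**Theorem 2.** *For $(H,\rho)$-subcritical project models with a simulator and known $H,\rho$, the assertions of Theorem 1 hold with $N$ equal to $H$ times the number of initial projects. The constant $C$ now depends only on $\rho$.*

The case $\rho=0$ contains Sonin's reward model on any state space, provided $|c|\le1$ and $\beta\le1-1/H$.

The algorithm follows the largest branch of the forest. By Section 2, each side branch acts on it as a random retirement offer, so one obtains a stopping problem. But the law of each offer is the solution of another forest problem, and these problems are nested to depth $\log_2N$. A polynomial overhead at every level would give a superpolynomial total. Sections 3–5 arrange the calculation so that only a constant number of the most expensive recursive calls are made.

**2. The Normal Form and the Representation Identity.** For trials $y,y'$, let $[y,y']$ be an auxiliary trial of size $1+n(y)+n(y')$ which pays nothing, never terminates, and has offspring $y,y'$. Its value equals that of the list $(y,y')$. We allow such trials and their iterates.

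Call a model with a size bound *normal* if every offspring has at most two elements and $c(x)\le1-\beta(x)$ for all $x$. In normal models we use only $k\in[0,1]$. The main work is the following statement.

**Proposition 1.** *There are absolute constants $A,u,v$ such that, in a normal model, for $n(x)\le N$, $N$ a power of two, $k\in[0,1]$ and $0<\varepsilon<1$, the value $V(x,k)$ can be estimated within $\varepsilon$, with probability at least $3/4$, at cost at most $AN^u\varepsilon^{-v}$.*

The next lemma is the forest form of Whittle's (1980) formula and of the prevailing charges of Weber (1992); see also Kleinberg et al. (2016). We include a proof because our state space is general.

**Lemma 1.** *In a normal model every trial $x$ has a random variable $\kappa_x\in[0,1]$ such that, with independent copies,*

$$V((x_1,\dots,x_m),k)=E\max(k,\kappa_{x_1},\dots,\kappa_{x_m}),\qquad 0\le k\le1. \tag{3}$$

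Proof. Define the law of $\kappa_x$ by induction on the size. Perform $x$. Put $\chi=1$ on termination. Otherwise let $\chi$ be the maximum of $0$ and of conditionally independent variables $\kappa_y$ for the offspring. Let

$$C_x(z)=c(x)-(1-\beta(x))+E\max(z,\chi).$$

The function $C_x(z)-z$ is continuous, nonincreasing and nonpositive at $1$. Let $a(x)$ be the least $z\in[0,1]$ at which it is nonpositive, and put $\kappa_x=\min(\chi,a(x))$. Then $E\max(z,\kappa_x)=\max(z,C_x(z))$. If $a(x)>0$, this equals $C_x(z)$ for $z\le a(x)$.

Now use induction on the total size of the list. Performing $x_i$ and continuing optimally gives $EC_{x_i}(z_i)$, where $z_i=\max(k,\max_{j\ne i}\kappa_{x_j})$. Neither this nor $k$ exceeds the right side of (3). If all $a(x_i)\le k$, quitting attains it. Otherwise take $i$ with the largest $a(x_i)$. Then $z_i\le a(x_i)$, so performing $x_i$ attains it. ∎

**3. The Elimination of States and the Reduction of Range.** In Sections 3 and 4 the model is normal. A *position* $\xi$ is one of the following:

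- a pair $(x,k)$, with value $W(\xi)=V(x,k)$;
- a *branching position* $(y,y',k)$, where $n(y')\le n(y)$ and $y'$ may be absent, with value $W(\xi)=V((y,y'),k)$;
- an absorbing point $\Delta$, with $W(\Delta)=0$.

A *segment* from $(x,k)$ is a Markov chain $Y_0,\dots,Y_\zeta$, with $\zeta\ge1$, whose states include their past. The state $Y_t$ displays a position $\xi_t$, a *bonus* $b_t$ and, if $t<\zeta$, a *stopping reward* $Z_t$. We require that $\xi_0=(x,k)$, that $b_0=0$, and that $\xi_\zeta$ is a branching position or $\Delta$. Put

$$S_t=W(\xi_t)+b_t,\qquad Z_\zeta=S_\zeta .$$

These last quantities are generally unknown to the algorithm. We speak of a *$(T,R,\gamma)$-segment* if $\zeta\le T$ and

(S1) $S$ is a supermartingale and $Z_t\le S_t$;

(S2) all $S_t$ and $Z_t$ lie in $[S_0-R,S_0+R]$;

(S3) some stopping time $\tau\le\zeta$ has $EZ_\tau\ge S_0-\gamma$.

We call $T$, $R$ and $\gamma$ the horizon, the range and the gap. A *step* is the generation of $Y_0$, or of a successor of a stored state. A *forced stop* at $t<\zeta$ is a move to $\Delta$ with bonus $Z_t$; it preserves (S1). Conditional expectation at time $t$ is denoted by $E_t$, and poly denotes a fixed polynomial bound.

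We use two kinds of estimates, each with a stated *tolerance*: estimates of $W$, supplied by recursive calls, and sample means. All use fresh randomness. We first analyze an *ideal* procedure, in which an estimate that misses its tolerance is replaced by the exact value. Sample sizes are chosen so that each sample mean needs this correction with probability at most $p$. Section 5 compares the ideal and the real procedure.

The two constructions below keep the initial position. Each ends either at the final position of the underlying segment or at $\Delta$.

**Lemma 2.** *Let $0<\delta\le R$. A $(T,R,\gamma)$-segment can be turned into a $(\mathrm{poly}(R/\delta),\,2R,\,\gamma+7\delta)$-segment, each step of which uses $\mathrm{poly}(T,R/\delta)$ old steps.*

Proof. Round $Z_t$, $t<\zeta$, down to a multiple of $\delta$. It now takes at most $m=\lceil2R/\delta\rceil+2$ values. Put $J=\lceil R/\delta\rceil$.

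Call $t<\zeta$ a *record* if there is no $t'\in(t,\zeta)$ with $Z_{t'}\ge Z_t$. Let $q_t$ be the conditional probability of this at time $t$. At each $0<t<\zeta$ run $J$ independent continuations. Keep the state if $t$ is a record in at least one of them, and eliminate it otherwise. Always keep the times $0$ and $\zeta$. The new chain consists of the kept states, so (S1) follows from optional sampling.

A path has at most $m$ records. An interior time is kept with probability $1-(1-q_t)^J\le Jq_t$, so the expected number of such times is at most $Jm$. Make a forced stop at the $J^2m$-th of them. This happens with probability at most $1/J$, and it bounds the horizon.

Take $\tau$ from (S3). On $\{0<\tau<\zeta\}$ let $\tau=t_1<t_2<\cdots$ be the times before $\zeta$, from $\tau$ on, at which $Z\ge Z_\tau$. The new rule stops at the first kept $t_i$, or at $\zeta$ if none is kept. If $t_i$ is the last of these times, it is a record. Given that $t_i$ is reached with no earlier $t_j$ kept, the probability that it is eliminated and is the last is therefore at most

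$$q(1-q)^J\le\frac{1-(1-q)^J}{J},\qquad q=q_{t_i}.$$

The numerator is the conditional probability that $t_i$ is kept. Summing over $i$, we find that no $t_i$ is kept with probability at most $1/J$. Each of the two exceptional events costs at most $3R$, and rounding costs $\delta$. The gap thus grows by at most $7\delta$. ∎

Subtracting a martingale from the rewards does not change a stopping problem, as in Rogers (2002) and Haugh and Kogan (2004). We need a suitable martingale built from rough estimates of $W$. Subtracting their one-step innovations would accumulate an error at every step, so we work in blocks.

**Lemma 3.** *Let $0<\delta\le\eta\le R/9$. A $(T,R,\gamma)$-segment can be turned into a $(T,R',2\gamma+3\delta)$-segment with*

$$R'=O\big(\sqrt{R\eta}\,\log(2T)\log^2(4\eta/\delta)\big).$$

*Each new step uses $\mathrm{poly}(T,R/\delta,\log(1/p))$ old steps and estimates of $W$ with tolerance $\eta$.*

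Proof. Put $h=\sqrt{R\eta}\ge3\eta$, $d=\lceil\log_2T\rceil$ and $\ell=\lceil\log_2(4\eta/\delta)\rceil$. Attach to each state an estimate $U_t$ of $S_t$ with tolerance $\eta$. Freeze both sequences from $\zeta$ to time $2^d$.

*Marks.* Consider the dyadic intervals $I=[s,e)$ in $[0,2^d)$. At each time $t\in I$, estimate $S_t-E_tS_e$ within $3\eta$, using $U_t$ and sampled values of $U_e$. Mark $I$ permanently if the estimate exceeds $2h$. Then $S_t-E_tS_e>h$ at the moment of marking, and $S_t-E_tS_e\le3h$ while $I$ is unmarked.

On $I$ the process $S_t-E_tS_e$ is a nonnegative supermartingale. By the maximal inequality, the conditional probability that $I$ will be marked in the future is at most $1/h$ times the conditional expected decrease of $S$ over the remaining part of $I$. For intervals of one length these decreases sum to at most $2R$.

Hence the conditional expected number of future marks is always at most $\mu=2(d+1)R/h$. At most $\mu$ marks are made at one time. Apply Markov's inequality at time $0$ and at the successive times when the count exceeds $4\mu,8\mu,\dots$. It shows that there are more than $4\mu\ell$ marks with probability at most $2^{-\ell}$.

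*Blocks.* Divide time into consecutive blocks. If a block starts at $t$ and $[t,t+1)$ is marked, it consists of one step. Otherwise take the largest unmarked $I=[s,e)$ containing $t$. The block ends at $e$, at $\zeta$, or when $I$ is marked, whichever comes first.

Every such $I$ is used once, and it is the whole interval or has a marked parent. So more than $B=1+\lceil12\mu\ell\rceil$ blocks start with probability at most $2^{-\ell}$.

*The new bonus.* Let the step from $t$ to $t+1$ belong to a block ending at $\nu$. Put $M_t=E_tU_\nu$ and $M_t^+=E_{t+1}U_\nu$. Estimate them at times $t$ and $t+1$, by sampling continuations, with tolerance $\delta'=\delta/(4T)$. Denote the estimates by hats. Define $b'_0=0$ and

$$b'_{t+1}-b'_t=b_{t+1}-b_t-(\hat M_t^+-\hat M_t)-2\delta',$$

$$S'_t=W(\xi_t)+b'_t,\qquad Z'_t=\max(Z_t,U_t-\eta)+b'_t-b_t .$$

Then $S'_t-2\eta\le Z'_t\le S'_t$, and

$$S'_{t+1}-S'_t=(S_{t+1}-M_t^+)-(S_t-M_t)-e_t,\qquad 0\le e_t\le\delta/T. \tag{4}$$

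Since $E_tM_t^+=M_t$, the process $S'$ is a supermartingale. For $\tau$ from (S3), we have $EZ'_\tau\ge S_0-\gamma'$, where $\gamma'=\gamma+\delta$.

The second bracket in (4) is at least $-\eta$. The first lies in $[-\eta,\eta]$ if $t+1=\nu$. Otherwise it equals $S_{t+1}-M_{t+1}$ and lies in $[-\eta,3h+\eta]$, because the interval of the block is still unmarked. Put $G=3h+2\eta(B+2)$. We obtain three facts.

(i) During the first $B$ blocks, $S'$ never exceeds an earlier value by more than $G$. Indeed, (4) telescopes within each block.

(ii) Given the state at time $t$, the variable $S'_{t+1}$ lies in an interval of length $G$.

(iii) The known number $P_t=\hat M_t+b'_t-b_t-U_0$ is within $G$ of $S'_{t+1}-S_0$.

Make a forced stop at the first time $\sigma<\zeta$ at which $P_t<-(5\ell+1)G$ or block $B+1$ starts. Put $\sigma=\infty$ if there is no such time. By (i) and (iii), the resulting range is at most $(5\ell+3)G$. This is the asserted bound.

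*The gap.* Let $S'$ and $Z'$ continue to denote the processes without the forced stop. Let $A'$ be the predictable increasing part in the Doob decomposition of $S'$. Since $EA'_\tau\le\gamma'$, we have $P(A'_\tau>G)\le\gamma'/G$. Let $\tau_1$ be the minimum of $\tau$, the end of block $B$, and the first $t$ with $A'_{t+1}>G$.

Up to $\tau_1$ the process $S'$ falls by at most $2G$ in one step, by (ii). From any stopping time it can rise by at most $G$, and its conditional expected decrease is at most $G$. By optional stopping, it falls by a further $3G$ with conditional probability at most $1/2$. Each such fall is smaller than $5G$. Thus $S'$ goes below $S_0-5\ell G$ by time $\tau_1$ with probability at most $2^{-\ell}$. Together with (iii) and the bound on blocks, this gives

$$P(\tau>\sigma)\le\gamma'/G+2^{1-\ell}.$$

On $\{\tau>\sigma\}$ we have $Z'_\sigma\ge S'_\sigma-2\eta\ge E_\sigma Z'_\tau-2\eta$. The new gap is therefore at most $\gamma'+2\eta P(\tau>\sigma)\le2\gamma'+\delta$. ∎

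**4. The Elimination of a Side Branch.** By (3),

$$W(y,y',k)=EV(y,\max(k,\kappa_{y'})). \tag{5}$$

We would like to remove $y'$ by sampling $\kappa_{y'}$. Its law is the second derivative of $V(y',\cdot)$, but tabulating that function would take too many accurate estimates. We use an approximation that can be evaluated and sampled locally.

Let $f$ be convex, nondecreasing and 1-Lipschitz on $[0,1]$, with $f(1)=1$. Extend it, and all its approximations, with slope $0$ to the left and slope $1$ to the right. Then $f''$ is a probability measure on $[0,1]$. A *query of level $i\ge0$* is an estimate of a value of $f$ with tolerance $2^{-i}/40$. Answers are stored and reused, so we may regard them all as fixed in advance.

**Lemma 4.** *Let $j\ge1$ and $0<\theta\le1/40$, and call a query with tolerance $\theta2^{-j}$ fine. The answers determine a piecewise linear function $f_j$, with $f_j(1)=1$ and $|f_j-f|\le2^{1-j}$, that has the following properties.*

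a) *A value of $f_j$ can be calculated with $O(j-i+1)$ queries of each level $i\le j$ and $O(1)$ fine queries.*

b) *One can sample a signed measure $\lambda$ with mean $f_j''$. It is nonzero with probability $O(4^{-j})$ and has at most two atoms, with weights in $[-8\theta4^j,\,8\cdot4^j]$. In expectation, a sample uses $O(4^{-i})$ queries of each level $i\le j$ and $O(4^{-j})$ fine queries.*

Proof. For a dyadic interval $I=[s,t]\subseteq[0,1]$ of length $w$, put

$$D(I)=f(t+w)-f(t)-f(s)+f(s-w).$$

All slopes of $f$ on $I$, including both one-sided slopes at its endpoints, lie between the chord slopes on the two neighboring intervals of length $w$. These chord slopes differ by $D(I)/w$. Consequently, interpolation on $I$ has error at most $D(I)$, and each half $I'$ of $I$ satisfies $D(I')\le D(I)/2$.

Level $i$ estimates $D(I)$ within $2^{-i}/10$. Let the *rank* of $I$ be the least $i$ for which this estimate is at least $2^{-i}$, and denote that estimate by $\hat D(I)$. If there is no such $i$, the rank is infinite. Rank $i$ implies

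$$0.9\cdot2^{-i}\le D(I)\le2.2\cdot2^{-i},\qquad|D(I)-\hat D(I)|\le\hat D(I)/10 .$$

Rank greater than $j$ implies $D(I)\le1.1\cdot2^{-j}$. It follows that a parent's rank is at most its child's, and that at most two nested intervals share a finite rank. The interval $[0,1]$ has rank $0$ and $\hat D=1$.

Let $\mathcal T_j$ be the tree of intervals of rank at most $j$. Children of its members that lie outside it will be called *leaves*. We claim that

$$\sum_{I\in\mathcal T_j}1/|I|=O(2^j). \tag{6}$$

The closed concentric triple of each $I\in\mathcal T_j$ has $f''$-measure at least $0.9\cdot2^{-j}/|I|$. In particular $\mathcal T_j$ is finite. Select intervals with disjoint triples greedily, from the shortest up. Their part of (6) is $O(2^j)$, since $f''$ has mass one. A selected interval excludes only $O(1)$ intervals of each equal or greater length. Summing a geometric series proves (6). The same bound holds for the leaves.

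Let $f_j$ interpolate fine estimates at the endpoints of the leaves, with the exact value at $1$. The error bound follows. Descending the tree to a given point proves a).

For an endpoint $z$, let $\omega(z)$ be the sum of $1/|I|$ over the leaves adjacent to $z$. By the slope bounds, exact interpolation would have a slope jump at $z$ between $0$ and $1.1\cdot2^{-j}\omega(z)$. Allowing for the errors of the fine queries, we get

$$-2\theta2^{-j}\le f_j''(\{z\})/\omega(z)\le2\cdot2^{-j}. \tag{7}$$

Put $\phi(I)=\hat D(I)^3/|I|$ on $\mathcal T_j$ and $\phi(I)=8^{-j}/(4|I|)$ on the leaves. The root has weight $1$. Every child has at most half its parent's weight: for children in $\mathcal T_j$ this follows from $2(1.1/1.8)^3<1/2$, and for leaves it is immediate.

Run a walk from the root. It chooses one of the two children uniformly, moves there with probability $2\phi(\text{child})/\phi(\text{parent})$, and otherwise dies. It visits $I$ with probability $\phi(I)$. If it reaches a leaf, let $\lambda$ give weight $4\cdot8^jf_j''(\{z\})/\omega(z)$ to each endpoint $z$ of that leaf. Otherwise let $\lambda=0$. The mean is $f_j''$. The bounds on the probability and the weights follow from (6) and (7).

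To save queries, draw the uniform number that decides a move before examining the child $I$. Then query levels in increasing order. Once the ranks below $i$ are excluded, we know that $\phi(I)\le16\cdot8^{-i}/|I|$. Abandon the move as soon as this bound forces rejection. Level $i$ is then queried at $I$ with probability at most

$$\min\big(\phi(\text{parent}),\,16\cdot8^{-i}/|I|\big).$$

Use the second bound for parents of rank at most $i$, and the first for the others. By (6), the sum is $O(4^{-i})$. On reaching a leaf, a bounded number of descents as in a) finds its neighbors and the two weights. ∎

**Lemma 5.** *Let $0<\delta\le\min(\eta,1)$. From a branching position $(y,y',k)$, the ideal procedure can generate $z\in[k,1]$ and a number $b$ such that*

$$\Gamma=V(y,z)+b-W(y,y',k)$$

*satisfies $|\Gamma|\le6\eta$ and $-2\delta\le E\Gamma\le0$. It estimates $V(y,\cdot)$ only with tolerances at least $\eta/80$, and $V(y',\cdot)$ only with tolerances $\Omega(\delta^2/\eta)$. For every $\eta'>0$, the expected number of estimates with tolerance in $[\eta',2\eta']$ is $\mathrm{poly}((\eta+\eta')/\delta,\log(1/p))$. The remaining expected cost is $\mathrm{poly}((1+\eta)/\delta,\log(1/p))$.*

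Proof. Put $f(z)=V(y,\max(z,k))$ and $g(z)=V(y',z)$, with $g(z)=z$ if $y'$ is absent. By Lemma 1, both are functions of the kind treated in Lemma 4. For them and their approximations, the form

$$\Phi(f,g)=\int f\,dg''=1-\int_0^1f'g'$$

is symmetric. By (5), $\Phi(f,g)=W(y,y',k)$.

Define $f_0(z)=g_0(z)=z$; these need no queries. Let $j\ge0$ be least with $2^{-j}\le\eta$. Let $l$ be least with $2^{-l}\le c_0\delta$, where $c_0$ is a small absolute constant; then $l>j$. Form $g_l$ with $\theta=c_0\delta/\eta$. For $1\le i\le j$, form $f_i$ and $g_i$ with $\theta=1/40$.

By symmetry, $|\Phi(f,g)-\Phi(f,g_l)|\le2c_0\delta$. Since $\Phi(f_0,g_0)=0$, we also have

$$\Phi(f,g_l)=\Phi(f_j,g_l)+\int(f-f_j)\,dg_l'', \tag{8}$$

$$\Phi(f_j,g_l)=\sum_{i=1}^j\Big[\int(f_i-f_{i-1})\,dg_{i-1}''+\int(g_i-g_{i-1})\,df_i''\Big]+\int(g_l-g_j)\,df_j''. \tag{9}$$

Consider the average of $m4^i$ samples from Lemma 4 b) at level $i$. By Bernstein's inequality, it integrates a fixed function bounded by $1$ with error at most $t\le1$, except with probability $2e^{-\Omega(mt^2)}$. In expectation it has $O(m)$ atoms and uses $O(m4^{i-i'})$ queries of level $i'$.

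The integrands with index $i$ in (9) are $O(2^{-i})$, and the last integrand is $O(2^{-j})$. Estimate the former integrals with tolerance $c_0\delta2^{i-j}$ and the last with tolerance $c_0\delta$. This takes $m=\mathrm{poly}(2^{j-i},\eta/\delta,\log(1/p))$, where $i=j$ for the last integral. We can arrange that the failure probabilities sum to at most $p$. The resulting sum $\hat\Phi$ is within $O(c_0\delta)$ of $\Phi(f_j,g_l)$.

Next let $\bar\lambda$ be the average of $m4^l$ samples for $g_l$, with $m=\mathrm{poly}(\eta/\delta,\log(1/p))$. Since $|f-f_j|\le2\eta$, the following hold except with probability $p$:

- $\bar\lambda$ estimates the integral in (8) within $c_0\delta$;
- its total mass is $1+O(c_0\delta/\eta)$;
- only $O(m)$ samples are nonzero, so its negative part has mass $O(c_0\delta/\eta)$.

Let $\nu$ be the positive part of $\bar\lambda$, normalized to a probability measure. For small $c_0$ we obtain

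$$\Big|\hat\Phi+\int(f-f_j)\,d\nu-\Phi(f,g)\Big|\le\delta. \tag{10}$$

Draw $z'$ from $\nu$, and put $z=\max(z',k)$ and $b=\hat\Phi-f_j(z')-\delta$. Both assertions about $\Gamma$ follow from (10) and $|f-f_j|\le2\eta$. In the exceptional case the ideal procedure takes $z=k$ and the exact $b$ that makes $\Gamma=0$. The counts follow from Lemma 4. ∎

Note that the integral in (10) is never calculated. This is why a rough knowledge of the large branch suffices to make the mean error as small as $\delta$.

**5. The Forest Elimination Algorithm.** We now prove Proposition 1. Let $L_*\ge2^{40}$ be a sufficiently large absolute constant. Let $L_0$ be the least power of two that is at least $\max(N,1/\varepsilon,L_*)$. While $L_s>L_*$, put

$$\log_2L_{s+1}=\lceil\tfrac34\log_2L_s\rceil .$$

Let $s_*$ be the last index, and put $\eta_s=\varepsilon L_s$, $\delta_s=\varepsilon L_s^{-12}$. The logarithms decrease by a factor of at most $4/5$ at each stage, so

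$$\prod_{t\ge s}L_t\le L_s^5. \tag{11}$$

The *$s$-cell* of a trial $x$ is the integer $\lceil L_sn(x)/N\rceil\in\{1,\dots,L_s\}$. For every $(x,k)$ with $n(x)\le N$ we construct a segment of *stage $s$*. It has horizon $L_s^{O(1)}$, range $\varepsilon L_s^8$ and gap $\gamma_s$. It ends at $\Delta$, or at a position $(y,y',k')$ in which $y$ has a lower $s$-cell than $x$. All exponents below are independent of $s$.

Step 1. A segment of stage $0$ has $Z_0=k$ and performs $x$ once. On termination it moves to $\Delta$ with bonus $r$. With empty offspring it moves to $\Delta$ with bonus $r+k$. Otherwise it moves to the branching position formed by the offspring, with bonus $r$. The Bellman equation gives (S1) and $\gamma_0=0$. The range is at most $2$. The cell decreases by (2), since $L_0\ge N$.

Step 2. Let $s<s_*$, and write $L,\eta,\delta$ for $L_s,\eta_s,\delta_s$. Run a segment of stage $s$ from $(x,k)$. If it ends at $(y,y',k')$ with $y$ still in the $(s+1)$-cell of $x$, apply Lemma 5. Add its bonus, and start a new segment of stage $s$ from $(y,z)$, carrying the accumulated bonus. Continue until $\Delta$ is reached or the larger offspring leaves that cell. Each passage between segments is treated as part of the preceding step.

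At most $L$ segments are joined, because the $s$-cell decreases each time. The result has range at most $L(\varepsilon L^8+6\eta)\le2\varepsilon L^9$. Using the rule from (S3) in each successive segment shows that its gap is at most $L(\gamma_s+2\delta)$. By (2), every eliminated side branch satisfies

$$n(y')\le n(x)-n(y)\le N/L_{s+1}. \tag{12}$$

Step 3. Apply Lemma 2, and then Lemma 3. This defines stage $s+1$. The horizon is $L^{O(1)}$, with an exponent that does not depend on the earlier horizon. If $L_*$ is large, the range is

$$O(\varepsilon L^5\log^3L)\le\varepsilon L^6\le\varepsilon L_{s+1}^8 .$$

The gap satisfies $\gamma_{s+1}\le L^2(\gamma_s+\delta)$.

Step 4. Join segments of stage $s_*$ as in Step 2, but through every branching position, until $\Delta$ is reached. Here $n(y')\le N/2$, since $y'$ is the smaller offspring. By (11), the final gap is at most

$$\sum_s\delta_s\prod_{t\ge s}L_t^2\le\varepsilon\sum_sL_s^{-2}\le\varepsilon/2 .$$

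All rewards of this last segment are known, including the final one. By (S1) and (S3), its optimal stopping value lies in $[V(x,k)-\varepsilon/2,\,V(x,k)]$. Its horizon $T$ and the ratio $R/\varepsilon$ are bounded by absolute constants.

Sample a tree with $m$ successors at every state, and solve it by backward induction. Each level adds at most $R/\sqrt m$ to the mean absolute error. So a constant number of steps estimates the stopping value within $\varepsilon/2$ with probability at least $0.9$. This is the output.

**The number of recursive calls.** Every estimate of $W$ is obtained from the same algorithm. At a branching position with two trials we use $[y,y']$, whose size is at most $N$. Tolerances of $1$ or more need no work.

At stage $s$ take $p=\exp(-L_s^{c_1})$. A recursive estimate with tolerance $\eta'$ is a median of independent runs, with failure probability at most $\exp(-(L_s+\eta'/\varepsilon)^{c_1})$.

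By Lemmas 2 and 3, a step of stage $s+1$ uses $L_s^{O(1)}$ steps of stage $s$. By (11), the whole calculation therefore uses only $L_s^{O(1)}$ steps of stage $s$. Together with Lemma 5 this gives, for every $t>0$, at most

$$(L_s+t)^{c_2} \tag{13}$$

expected recursive calls at stage $s$ with tolerance in $[t\varepsilon,2t\varepsilon]$. Here $c_2=O(c_1)$. Fix $c_1$ so large that the expected number of corrections in the ideal procedure is at most $1/20$. This is possible because the failure probabilities are exponentially small, while the counts are polynomial.

The calls are of two kinds.

1. Calls from Lemma 3, and calls for the larger branch in Lemma 5, have size at most $N$ and tolerance at least $\varepsilon L_s/80$.

2. Calls for a side branch have tolerance at least $\varepsilon L_s^{-26}$. Their size parameter is at most $NL_s^{-c_3}$ for an absolute $c_3>0$. For $s<s_*$ this is (12). For $s=s_*$ it follows from the bound $N/2$ and $L_{s_*}\le L_*$.

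Thus the recursion is well founded, first in $N$ and then in the tolerance. Assume the bound of Proposition 1 for the recursive calls. By (13), their expected total cost, divided by $AN^u\varepsilon^{-v}$, is at most

$$\sum_s\ \sum_{t\ge L_s/160}(L_s+t)^{c_2}t^{-v}\;+\;\sum_sL_s^{-c_3u}\sum_{t\ge L_s^{-27}}(L_s+t)^{c_2}t^{-v},$$

where $t$ runs over integer powers of two. Choose $v$ so that the first term is at most $1/60$. The inner sum in the second term is then $L_s^{O(v)}$. Choose $u$ so that the second term is at most $1/60$ as well.

All other work has expected cost $L_0^{O(1)}$, with an exponent independent of $u$ and $v$. Taking $v$, $u$ and $A$ large enough, in this order, makes it at most $AN^u\varepsilon^{-v}/60$.

Abort the real procedure if its cost reaches $AN^u\varepsilon^{-v}$, or if an operation is undefined. It coincides with the ideal procedure until the first correction. By Markov's inequality, the ideal procedure reaches this cost with probability at most $1/20$. The total failure probability is at most $1/10+1/20+1/20<1/4$. Proposition 1 is proved. ∎

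**Proof of Theorem 1.** a) Put $K=4N(N+|k|)/\varepsilon$. After each trial add an independent termination with probability $1/K$. This changes the value by at most $2N(N+|k|)/K=\varepsilon/2$.

Replace a reward $r$ by $(r+K\cdot1_{\text{termination}})/(2K)$, and replace $k$ by $(k+K)/(2K)$. Every play ends either by termination or by quitting, so every total reward undergoes the same affine transformation. Now $c\le1-\beta$ and $k\in[0,1]$.

Give the original trials size $2n-1$, and represent lists by nested auxiliary trials. The model becomes normal, with size at most $2N$. Apply Proposition 1 with tolerance $\varepsilon/(4K)$, and take a median of $O(\log(2/p))$ runs.

b) In (1) we have $Q^\pi\ge q$ and $|R^\pi|\le N$, so $|\alpha(x)|\le N/q$. Moreover,

$$V(x,k)-k=\max\big(0,\ \sup_\pi(R^\pi-kQ^\pi)\big).$$

This is zero for $k\ge\alpha(x)$, and at least $q(\alpha(x)-k)$ for $k<\alpha(x)$. Estimate it within $q\varepsilon/8$ on a grid of mesh $\varepsilon/2$ in $[-N/q-1,N/q+1]$. Output the least grid point whose estimate is at most $q\varepsilon/8$. If all estimates are correct, this point is within $\varepsilon$ of $\alpha(x)$.

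c) At each decision, estimate for every available trial the value of performing it and then continuing optimally. Use sampled outcomes and part a), with tolerance $\varepsilon/(4N+4)$. Choose the action with the largest estimate, where quitting has value $k$. There are at most $N+1$ decisions, so the total loss due to the tolerances is at most $\varepsilon/2$. Polynomially small failure probabilities add at most $\varepsilon/2$. ∎

**6. Subcritical Forests.** We deduce Theorem 2 by truncation.

Proof of Theorem 2. It suffices to truncate the forest of each initial project separately. Generate that forest in advance, letting a termination end only its own branch. From any state, the expected number of projects is at most $1/(1-\rho)$. The expected number of trials is at most $\mu=H/(1-\rho)$.

Cut every project after $T$ steps. Give the initial project a budget $B_0\ge1$. The $i$-th project launched by a project with budget $B$ receives budget $B/(2i(i+1))$, and it is discarded if this is below $1$. For a project of age $t<T$ that has made $j$ launches, put

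$$n=T-t+TB/(j+1).$$

A new project with budget $B'\ge1$ has size at most $2TB'$. This is exactly the decrease of its parent's last term. Hence (2) holds, and the initial size is at most $2TB_0$.

The expected number of cuts due to age is at most $\mu/T$. To count the discarded projects, let $X$ be the number of launches of one project. We have $EX\le\rho$. Conditioning at each launch gives $EX^2\le\rho+2\rho^2\le3$. By Hölder's inequality, for $0<s<1/2$,

$$E\sum_{i\le X}(2i(i+1))^s\le4^sEX^{1+2s}\le36^s\rho^{1-2s}=:\rho'.$$

Choose $s=s(\rho)$ so that $\rho'<1$. Summing over generations shows that the expected sum of $(B_0/B)^s$ over all projects is at most $1/(1-\rho')$. So at most $B_0^{-s}/(1-\rho')$ projects are discarded in expectation.

Any strategy for the truncated forest is available in the original one. Conversely, a strategy for the original forest can be imitated by simulating the removed trials without reward, and quitting if one of them terminates. The imitation loses at most $\mu+|k|$ times the expected number of cuts and discards. We can make this loss as small as required with $T$ and $B_0$ polynomial in $H$, $|k|$, the number of initial projects and $1/\varepsilon$. The exponent depends only on $\rho$.

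Parts a) and c) now follow from Theorem 1. Part b) follows from a) as before, using $|R^\pi|\le\mu$. ∎

**Example 1.** Some control of the size of the forest is necessary; a short optimal play is not enough. Take a deterministic complete binary tree with $2^d$ leaves, zero rewards, no termination and $k=0$. Its value is $0$. Giving reward $1$ to one uniformly chosen leaf raises the value to $1$, attained in $d+1$ trials. An algorithm making $m$ simulator calls meets that leaf with probability at most $m2^{-d}$. To estimate the value within $1/3$ with probability $3/4$, it therefore needs $m\ge2^{d-1}$.

**7. A Brief Comparison with Other Algorithms.** The index theorem for branching bandits is due to Weiss (1988). Presman and Sonin (2006) treat variable termination. For a single chain with $n$ explicitly listed states, Sonin (2008) uses $O(n^3)$ operations, and Gast et al. (2022) obtain a subcubic bound. These methods are exact but enumerate the states. Scully and Terenin (2025) identify the calculation of the index on continuous state spaces as a significant open problem.

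Several simulation methods avoid enumeration. Sparse sampling (Kearns et al. (2002)) applies to forests, but is exponential in the horizon. For optimal stopping of a single process, Chen and Goldberg (2018) obtain the bound $\exp(O(\varepsilon^{-2}))T^{O(1/\varepsilon)}$. Baas et al. (2023) give a sampling approximation of the index of a single chain. Syed and Wang (2023) attain nearly the Monte Carlo rate at a fixed depth of nesting, and Beck et al. (2023) obtain polynomial cost at a fixed discount factor. We know of no published bound for forests that is polynomial in both size and inverse accuracy.

Several ingredients of our proof are known. Lemma 1 and the subtraction of martingales were credited above. Lemma 2 follows the principle of Sonin (1999), that states where one need not stop may be removed; here it is implemented by a randomized test. The telescoping in (9) is the multilevel Monte Carlo idea (Giles (2008)). Following the larger branch is the usual heavy path decomposition. The step specific to forests is Lemma 5, together with the rule that eliminates a side branch at a stage determined by its size.

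**8. Possible Generalizations and Open Problems.** Our exponents are far too large for practical use, and the optimal exponents remain to be found. The exponent in Theorem 2 grows without bound as $\rho\to1$. We do not know whether a bound on the expected total number of trials alone gives polynomial cost with an absolute exponent. Finally, our results concern discrete time. For the index in continuous time there is no analog of the lower bound $q$ on the probability of termination, and that part of Sonin's question is not treated here.
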